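\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Sb}{\mathbb S}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Pol}{\mathcal P}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Poincar\'e--Borel lemma on the balls of Hardy spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unit ball of the Hardy space $H^p$ defines two convex bodies of $\C^N$: the polynomials of degree less than $N$ that it contains, and the first $N$ Taylor coefficients of its elements. For $p=2$ both are the Euclidean ball. For $p=\infty$ the second is the trigonometric moment space, up to a volume preserving change of variables. We prove that, for $1\le p\le\infty$, each body has the volume of a Euclidean ball of some radius $\sigma$ independent of $N$, up to a factor $\exp O(\log^3N)$. We then prove that any fixed number of initial coefficients of a uniform point, multiplied by $\sqrt N$, converge to independent complex Gaussian variables of variance $\sigma^2$. This second result holds for $1\le p\le\infty$ for the first body and for $1<p\le\infty$ for the second. In particular, the zeros in the disc of a uniformly random complex polynomial bounded by one on the circle converge to the Bergman determinantal process.
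\end{abstract}

\section{Introduction}

Barthe, Gamboa, Lozada-Chang and Rouault \cite{BGLR} put side by side two families of convex bodies, the $\ell_p$ balls and the moment spaces. On both, a triangular change of variables turns the uniform distribution into a product measure. Limit theorems for the first coordinates follow: the Poincar\'e--Borel lemma for balls, and the theorem of Chang, Kemperman and Studden \cite{CKS} for moments. The authors of \cite{BGLR} also looked for a direct link between the complex Euclidean ball and the moment space
\[
M_N^{\T}=\Big\{\Big(\int z^j\,\mu(dz)\Big)_{1\le j\le N}:\ \mu\text{ a probability measure on the circle }\T\Big\}.
\]
They report that their natural candidate does not preserve the uniform distribution, because of a factor $2$ in an exponent.

These two bodies belong to a single family. Let $\Pol_N\simeq\C^N$ be the space of complex polynomials of degree less than $N$. Let $\|\cdot\|_p$ be the norm of $L^p(\T)$ for the normalized Lebesgue measure, and put $\Pi_Nf=\sum_{0\le j<N}\hat f(j)z^j$. We consider the \emph{polynomial ball} and the \emph{coefficient body}
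\[
\Sb_{N,p}=\{f\in\Pol_N:\|f\|_p\le1\},\qquad
\Qb_{N,p}=\{\Pi_Nf:\ f\in H^p,\ \|f\|_p\le 1\}.
\]
They are a section and a projection of the unit ball of $H^p$. Both are Euclidean for $p=2$, and $\Qb_{N,\infty}$ is a volume preserving image of $M_N^\T$ (Section \ref{sec:mom}). In the other cases, which include the ball $\Sb_{N,\infty}$ of polynomials bounded by one, we know of no tractable independent coordinates and of no formula for the volume.

We show that the Poincar\'e--Borel lemma holds nevertheless. Take $\Sb_{N,p}$ with $1\le p\le\infty$, or $\Qb_{N,p}$ with $1<p\le\infty$. The radius of the Euclidean ball of the same volume converges to some $\sigma\in(0,\infty)$ (Theorem \ref{thm:vol}), and a uniform point $f_N$ satisfies
\begin{equation}\label{eq:main}
\sqrt N\,f_N\xrightarrow{(d)}\sigma\,\mathbf G,\qquad \mathbf G(z)=\sum_{j\ge0}\xi_jz^j,
\end{equation}
locally uniformly in the unit disc $\D$, where the $\xi_j$ are independent standard complex Gaussian variables (Theorem \ref{thm:PB}). Thus the first coefficients cannot distinguish the body from the Euclidean ball \emph{of the same volume}. In contrast, the coordinates of an $\ell_p$ ball have a Gaussian limit only for $p=2$. The zeros of $f_N$ in $\D$ have a limit which does not depend on $p$ (Corollary \ref{cor:zeros}). We do not compute $\sigma$ outside the two classical cases, and we leave \eqref{eq:main} open for $\Qb_{N,1}$.

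To our knowledge, these results are new except for $p=2$ and for $\Qb_{N,\infty}$. The limit theory of $\ell_p$ balls (see the survey \cite{Pro}) and of random moments \cite{GR,GNRW,DTV} rests on representations by independent variables. The central limit theorem for convex bodies \cite{Kla} and the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL} give Gaussian marginals in most directions, but not in prescribed ones. The order of magnitude of the volume radius of $\Sb_{N,\infty}$ goes back to Kashin \cite{Kas}. Feng and Zelditch \cite{FZ} studied the global distribution of zeros for polynomials drawn from non-quadratic integral actions. If the norm is replaced by Mahler's measure, the model is exactly solvable \cite{CV,SY}.

Our starting point is an observation of Peres and Vir\'ag \cite{PV}. Conditioned to vanish at $\lambda$, the function $\mathbf G$ has the law of $B_\lambda\mathbf G$, where
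\[
B_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z}.
\]
They combined this with the identities of Cauchy and Borchardt to describe the zeros of $\mathbf G$. We go in the opposite direction. Multiplication by $B_\lambda$ is an isometry of $L^p$, but it does not respect the cutoff at frequency $N$. We repair this with a second isometry, induced by a diffeomorphism of the circle of size $1/N$. The uniform distributions then have an approximate form of the conditioning property, and the residue theorem turns this property into a formula for their moments.

The paper is arranged in the following way. Section \ref{sec:prob} recalls some facts on log-concave laws and constructs the map that adds a zero. Section \ref{sec:asym} contains the limit theorems for volumes, coefficients and zeros. Section \ref{sec:mom} returns to the moment space.

\section{Probabilities for polynomial balls and coefficient bodies}\label{sec:prob}

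\subsection{The log-concave world}

We write $|K|$ for the volume of a set in the Euclidean space under consideration. The letters $c,C$ denote positive constants, and $x\asymp y$ means $cy\le x\le Cy$. We use the Brunn--Minkowski inequality and three classical facts, due to Hensley, Borell and Berwald respectively (see \cite{BGVV}). The constants in them are absolute.
\begin{itemize}
\item[(F1)] An even log-concave density on $\mathbb R^d$, $d\le4$, is maximal at $0$, and its value there is $\asymp(\det\mathrm{Cov})^{-1/2}$.
\item[(F2)] If $X$ is log-concave and $q$ is a seminorm, then $\E\exp\big(c\,q(X)/\E q(X)\big)\le2$.
\item[(F3)] If $X$ is uniform on a convex body and $\chi\ge0$ is concave on it, then $(\E\chi(X)^4)^{1/4}\le C(\E\chi(X)^{1/2})^2$.
\end{itemize}
Let $Y$ be a rotation invariant log-concave complex variable and $\tau^2=\E|Y|^2$. By (F1) and (F2), its density at $0$ is $\asymp\tau^{-2}$, and
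\begin{equation}\label{eq:Y}
\Pb(|Y|\le t)\le Ct^2/\tau^2,\qquad \E|Y|^s\le C_s\tau^s\quad(s>-2).
\end{equation}

\subsection{Consecutive bodies}

Fix $p\in[1,\infty]$, and let $(K_N)$ be one of the sequences $(\Sb_{N,p})$, $(\Qb_{N,p})$. Let $\Pb_N$ be the uniform distribution on $K_N$ and $\E_N$ the corresponding expectation. Set
\[
v_N=|K_N|,\qquad s_N^2=\frac{v_{N+1}}{\pi v_N}.
\]
The body $K_N$ is invariant under $f(z)\mapsto e^{i\alpha}f(e^{i\beta}z)$. Hence the coefficients are uncorrelated and
\[
\E_N|f(z)|^2=V_N(|z|),\qquad V_N(t):=\sum_{j<N}\E_N|\hat f(j)|^2\,t^{2j}.
\]
All coefficients are bounded by $1$ on $K_N$. For $\lambda\in\D$ put
\[
H_\lambda=\{F\in\Pol_{N+1}:F(\lambda)=0\},\qquad \kappa_\lambda=\sum_{j=0}^N|\lambda|^{2j}.
\]
Under $\Pb_{N+1}$, the density of $F(\lambda)$ at $0$ is $|K_{N+1}\cap H_\lambda|/(\kappa_\lambda v_{N+1})$. Therefore
\begin{equation}\label{eq:sec}
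V_{N+1}(|\lambda|)\asymp\frac{\kappa_\lambda\,v_{N+1}}{|K_{N+1}\cap H_\lambda|}.
\end{equation}

\begin{lemma}\label{lem:cons}
With absolute constants, $V_N\le CV_{N+1}$ and $V_N(0)\asymp s_N^2\asymp s_{N+1}^2$.
\end{lemma}

\begin{proof}
Since $K_{N+1}\cap H_0=zK_N$, we get $V_{N+1}(0)\asymp s_N^2$ from \eqref{eq:sec}. It remains to show that $\E_N|Y|^2\asymp\E_{N+1}|Y|^2$ for $Y=\hat f(j)$, $j<N$.

For polynomial balls, $\Pb_N$ is $\Pb_{N+1}$ conditioned on $\hat f(N)=0$. The density of $Y$ at $0$ under $\Pb_N$ is thus the ratio of the densities at $0$ of $(Y,\hat f(N))$ and of $\hat f(N)$ under $\Pb_{N+1}$. We conclude by (F1).

For coefficient bodies, $K_N$ is the projection of $K_{N+1}$. The area of the fibre is $\chi^2$ with $\chi$ concave, and $\E_{N+1}|Y|^2=\E_N[\chi^2|Y|^2]/\E_N\chi^2$. We conclude by (F3), \eqref{eq:Y} and the H\"older inequalities
\[
(\E_N\chi^{1/2})^4(\E_N|Y|^{-2/3})^{-3}\le\E_N[\chi^2|Y|^2]\le(\E_N\chi^4\,\E_N|Y|^4)^{1/2}.\qedhere
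\]
\end{proof}

\subsection{Adding a zero}\label{sec:add}

We now extend the identity $K_{N+1}\cap H_0=zK_N$, in approximate form, to other points of the disc. We assume here that
\begin{equation}\tag{H}\label{H}
K_N=\Sb_{N,p}\ \text{ with }1\le p\le\infty,\qquad\text{or}\qquad K_N=\Qb_{N,p}\ \text{ with }1<p<\infty.
\end{equation}
Fix $C_0\ge1$, and call $N$ \emph{regular} if $C_0^{-1}\le Ns_N^2\le C_0$. We shall see later that all $N$ are regular for a suitable $C_0$. Fix also $b\ge1$ and set
\[
k=\log^bN,\qquad r=1-1/k.
\]
We write $\tO(x)$ for a quantity bounded by $x\log^CN$ for large $N$. Here $C$ depends only on the fixed parameters, and in particular not on $\lambda$.

\begin{proposition}\label{prop:add}
Under \eqref{H} there is $\delta=\delta(p)\in(0,1)$ such that, for all large regular $N$ and all $|\lambda|\le r$, there is a linear bijection $T_\lambda:\Pol_N\to H_\lambda$ with the following properties.
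\begin{itemize}
\item[(a)] For $f\in K_N$ and $|z|\le r$, \ $\dfrac{T_\lambda f(z)}{z-\lambda}=\dfrac{f(z)}{1-\bar\lambda z}+\tO(1/N)$.
\item[(b)] $T_\lambda$ multiplies volumes by $1+\tO(1/N)$.
\item[(c)] $|T_\lambda K_N\,\triangle\,(K_{N+1}\cap H_\lambda)|\le N^{-\delta}v_N$.
\end{itemize}
Moreover, with absolute constants,
\begin{equation}\label{eq:V}
V_N(|\lambda|)\le CV_{N+1}(|\lambda|)\asymp\frac{s_N^2}{1-|\lambda|^2}.
\end{equation}
\end{proposition}

For $\lambda=0$ we take $T_0f=zf$. For $\lambda\neq0$ the construction uses the function
\[
\omega(z)=\frac z{B_\lambda(z)}=\frac{1-\bar\lambda z}{1-\lambda/z},\qquad \log\omega=\log(1-\bar\lambda z)-\log(1-\lambda/z).
\]
On the circle, $\log\omega(e^{i\theta})=i\phi(\theta)$ with $\phi$ real and periodic, and $|\phi'|\le2k$. Thus $\psi(\theta)=\theta+\phi(\theta)/N$ defines a diffeomorphism of the circle, and
\[
Uf(e^{i\theta})=\psi'(\theta)^{1/p}f(e^{i\psi(\theta)}),\qquad Af=B_\lambda\,Uf
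\]
are surjective isometries of $L^p$. With $g_t=\omega^t(\psi')^{1/p}$, we have for $j\in\mathbb Z$
\begin{equation}\label{eq:mono}
Uz^j=z^jg_{j/N},\qquad Az^j=z^{j+1}g_{(j-N)/N}.
\end{equation}
So $A$ is close to multiplication by $B_\lambda$ at frequencies near $0$, and close to multiplication by $z$ at frequencies near $N$.

Let $A^\circ$ be the same operator built with the conjugate exponent $p'$. Then
\begin{equation}\label{eq:dual}
\langle Af,A^\circ g\rangle=\langle f,g\rangle\qquad(f\in L^p,\ g\in L^{p'}).
\end{equation}
In particular, each Fourier coefficient of $Af$ is the pairing of $f$ with a smooth function. It may therefore be computed term by term from \eqref{eq:mono}.

Let $\|f\|_W=\sum_j|\hat f(j)|$, and let $P_{<0}$, $P_{>N}$, and so on denote Fourier projections. Put $m=\lceil k\log^2N\rceil$ and $\rho=(1+1/m)|\lambda|$, so that $\rho\le1-1/(2k)$. Define a seminorm on $H^p$ by
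\[
e(f)=\sum_{i=0}^m|\lambda|^i\big(|\hat f(i)|+|\hat f(N-1-i)|+|\hat f(N+i)|\big)+N^{-5}\sup_j|\hat f(j)|.
\]

\begin{lemma}\label{lem:leak}
For $t\in\mathbb R$ and $l\in\mathbb Z$,
\begin{equation}\label{eq:g}
|\widehat{(g_t-1)}(l)|\le m^{C(1+|t|)}\,(|t|+1/N)\,\rho^{|l|}.
\end{equation}
If $f\in H^p$ and $a=\Pi_Nf$, then
\begin{equation}\label{eq:leak}
\|P_{<0}Ua\|_W+\|P_{>N}Aa\|_W+\|P_{\le N}A(f-a)\|_W=\tO(e(f)/N).
\end{equation}
\end{lemma}

\begin{proof}
On the annulus $\rho\le|z|\le1/\rho$, both $|\bar\lambda z|$ and $|\lambda/z|$ are at most $m/(m+1)$. There $|\log\omega|\le C\log m$, and $\phi'$ has the holomorphic extension $z\omega'(z)/\omega(z)$, of modulus at most $2m$. Cauchy's estimates give \eqref{eq:g}.

By \eqref{eq:mono}, each term of \eqref{eq:leak} is at most $\sum_{i\ge0}|u_i|\sum_{|l|>i}|\hat g_{t_i}(l)|$ with $|t_i|\le(i+1)/N$. Here $u_i$ is respectively $\hat a(i)$, $\hat a(N-1-i)$ and $\hat f(N+i)$. By \eqref{eq:g}, this sum is
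\[
\tO(1/N)\sum_{i\ge0}(i+2)\,m^{Ci/N}\rho^i|u_i|.
\]
For $i\le m$ we use $\rho^i\le3|\lambda|^i$. For $i>m$ we use $m^{Ci/N}\rho^i\le\exp(-i/3k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:add}]
For $a\in\Pol_N$, the function $u=B_\lambda P_{\ge0}Ua$ is holomorphic in $\D$ and vanishes at $\lambda$. Define
\[
Ta=T_\lambda a=\Pi_{N+1}u-(\Pi_{N+1}u)(\lambda)\in H_\lambda.
\]
Since $\|B_\lambda\|_W\le3$, \eqref{eq:leak} shows that $\|u-Aa\|_W$ and $\|P_{>N}u\|_W$ are $\tO(e(a)/N)$. Also $(\Pi_{N+1}u)(\lambda)=-(P_{>N}u)(\lambda)$. Hence
\begin{equation}\label{eq:TA}
\|Ta-u\|_W+\|Ta-Aa\|_W=\tO(e(a)/N).
\end{equation}

\emph{Proof of (a).} Let $a\in K_N$. By \eqref{eq:mono} and \eqref{eq:g}, the coefficient of index $i\ge0$ of $Ua-a$ is $\tO((i+1)/N)$. With \eqref{eq:TA}, this gives $Ta-B_\lambda a=\tO(1/N)$ on the circle $|z|=1-1/(2k)$. Divide by $z-\lambda$ and apply the maximum principle.

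\emph{Proof of (b).} Let $I+X$ be the Gram matrix of $(Az^j)_{0\le j<N}$ in $L^2$. Since $\psi'=1+\tO(1/N)$, a change of variable gives $\|X\|=\tO(1/N)$. Each diagonal entry of $X$ equals $\int(\psi')^{2/p}-1$, which is $\tO(N^{-2})$ because $\int\phi'=0$. Thus $\tr X=\tO(1/N)$. By \eqref{eq:TA}, $\sum_{j<N}\|(T-A)z^j\|_2=\tO(1/N)$. Hence $T^*T=I+X'$, where $\|X'\|$ and $\tr X'$ are both $\tO(1/N)$. It follows that $T$ is bijective, and that its Jacobian $\det(T^*T)$ has logarithm $\tr X'+O(N\|X'\|^2)=\tO(1/N)$.

By \eqref{eq:sec} and Lemma \ref{lem:cons}, properties (b) and (c) at a point $\lambda$ imply \eqref{eq:V} at that point.

\emph{Proof of (c) for polynomial balls.} The body $L=T^{-1}(K_{N+1}\cap H_\lambda)$ is the unit ball of the norm $\|Ta\|_p$. By \eqref{eq:TA},
\[
\big|\,\|Ta\|_p-\|a\|_p\big|\le q(a):=N^{-1}(\log N)^C\,e(a).
\]
Integration over the dilates of the two bodies gives
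\[
\frac{|K_N\triangle L|}{v_N}=\frac{\int|e^{-\|a\|_p}-e^{-\|Ta\|_p}|\,da}{\int e^{-\|a\|_p}\,da}\le\E\,[\exp q(Z)-1],
\]
where $Z$ has density proportional to $e^{-\|a\|_p}$. By homogeneity, $\E q(Z)=(2N+1)\E_Nq$. The body $K_N$ is invariant under reversal of the coefficients, so that $\E_Ne\le2(m+1)V_N(|\lambda|)^{1/2}+N^{-5}$.

Suppose that $V_N(|\lambda|)\le N^{-1/2}$. Then $\E q(Z)=\tO(N^{-1/4})$, and (F2) gives the same bound for $\E[\exp q(Z)-1]$. So (c) holds at $\lambda$ with $\del=1/5$, and hence so does \eqref{eq:V}. Since $N$ is regular, this improves our assumption to $V_N(|\lambda|)=\tO(1/N)$. Now $V_N$ is continuous and $V_N(0)=O(1/N)$. It therefore never reaches the value $N^{-1/2}$ on $[0,r]$, and (c) holds for all $|\lambda|\le r$.

\emph{Proof of (c) for coefficient bodies.} Call $f$ a \emph{lifting} of $a\in K_N$ if $f\in H^p$, $\|f\|_p\le1$ and $\Pi_Nf=a$; similarly for $K_{N+1}$. Put $\nu=\max(p,p')$ and $\eta=N^{-1/(2\nu)}$. Call a point \emph{good} if all its liftings satisfy $|\hat f(j)|\le2\eta$ for $j\le2N$.

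We first use the argument of Gromov and Milman \cite{GM} to show that most points are good. Let $D$ be $K_N$ or $K_{N+1}\cap H_\lambda$. Given $j$ and $\zeta\in\{\pm1,\pm i\}$, let $D_1$ be the convex set of points of $D$ that have a lifting with $\Re(\zeta\hat f(j))\ge\eta$. Two such liftings satisfy $\|(f+g)/2\|_p\ge\eta$. By Clarkson's inequalities, $\|(f-g)/2\|_p^\nu\le1-\eta^\nu$. Therefore
\[
|D_1|\le|\tfrac12(D_1-D_1)|\le(1-\eta^\nu)^{2N/\nu}|D|.
\]
The proportion of points of $D$ that are not good is thus $O(N\exp(-2\sqrt N/\nu))$.

Let $a\in K_N$ be good, with lifting $f$. The function $F=Ta+P_{>N}A(f-a)$ belongs to $H^p$ and satisfies $\Pi_{N+1}F=Ta$. By \eqref{eq:leak} and \eqref{eq:TA}, $\|F-Af\|_p=\tO(\eta/N)$. Hence
\begin{equation}\label{eq:fw}
Ta\in(1+\tO(\eta/N))K_{N+1}.
\end{equation}

Conversely, let $Ta\in K_{N+1}$ be good, with lifting $F$. By \eqref{eq:dual},
\[
\hat a(j)=\langle Ta,A^\circ z^j\rangle+\langle Aa-Ta,A^\circ z^j\rangle .
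\]
The estimate \eqref{eq:g} also holds for the exponent $p'$. For $0\le j<N$ the first term is then $\tO(\eta)$, and the second is $\tO(1/N)\max_i|\hat a(i)|$. Hence $e(a)=\tO(\eta)$. Put $G=F-Ta\in z^{N+1}H^p$. Using \eqref{eq:dual} and \eqref{eq:g} again, and summing over all integers $j<N$, we get
\begin{align*}
\|P_{<N}A^{-1}G\|_W
&\le\sum_{j<N}m^{C(1+(N-j)/N)}\,\frac{N-j+1}N\,\rho^{N-j}\sum_{i>N}\rho^{i-N-1}|\hat F(i)|\\
&=\tO(\eta/N).
\end{align*}
So $f=a+P_{\ge N}A^{-1}G$ belongs to $H^p$, satisfies $\Pi_Nf=a$, and $\|f-A^{-1}F\|_p=\tO(\eta/N)$. Hence
\begin{equation}\label{eq:bw}
a\in(1+\tO(\eta/N))K_N.
\end{equation}

A dilation by $1+\tO(\eta/N)$ multiplies volumes by $1+\tO(\eta)$. By \eqref{eq:fw} and \eqref{eq:bw}, the intersection of $TK_N$ and $K_{N+1}\cap H_\lambda$ fills a proportion $1-\tO(\eta)$ of each of them. With (b), this proves (c) for $\delta=1/(3\nu)$.
\end{proof}

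\section{Asymptotics for the uniform distributions}\label{sec:asym}

\subsection{Volumes}

Our first result says that $N$ is regular on average over very short ranges.

\begin{theorem}\label{thm:vol}
Let $1\le p\le\infty$, and let $K_N=\Sb_{N,p}$ or $K_N=\Qb_{N,p}$. There is $\sigma\in(0,\infty)$, depending on $p$ and on the sequence chosen, such that
\[
v_N=\frac{(\pi\sigma^2)^N}{N!}\,\exp O(\log^3N).
\]
\end{theorem}

We compare a circle of length $n=N+M$ with two circles of lengths $N$ and $M$. Equip $I=[0,n)$ with the measure $dx$, and split it into the \emph{blocks} $[0,N)$ and $[N,n)$. For an integer $J\ge1$, let $E_J$ be spanned by the functions $e^{2\pi ijx/n}$, $0\le j<Jn$. Let $E_J'$ consist of the functions whose restriction to each block, of length $L$ say, is a combination of the $e^{2\pi ijx/L}$, $0\le j<JL$. Denote by $R_J$ and $R_J'$ the orthogonal projections of $L^2(I)$ onto these spaces. The following lemma is a form of the well-known fact that a sharp cut in both time and frequency affects only few modes \cite{LW}.

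\begin{lemma}\label{lem:cover}
For large $n$ and $J\le n$, the image of the unit ball of $L^p(I)$ under $R_J-R_J'$ can be covered by $\exp(C\log^3n)$ balls of radius $n^{-10}$ for the uniform norm.
\end{lemma}

\begin{proof}
Put $c_L(u)=L^{-1}(e^{2\pi iu/L}-1)^{-1}$. The kernel of $R_J-R_J'$ is $(e^{2\pi iJ(x-y)}-1)\gamma(x,y)$. Here $\gamma=(c_n-c_L)(x-y)$ if $x$ and $y$ lie in the same block, of length $L$, and $\gamma=c_n(x-y)$ otherwise.

Let $x_0$ be at distance $d$ from the ends of its block. In the first case the poles at $x=y$ cancel. In both cases, all remaining poles of $\gamma(\cdot,y)$ are real and lie outside the interior of the block. Thus $\gamma(\cdot,y)$ is holomorphic and bounded by $C/d$ on the complex disc $|x-x_0|\le d/2$. If $d\ge n^{-20}$, its Taylor polynomial of degree $C\log n$ approximates it within $n^{-18}$ for $|x-x_0|\le d/4$. The points with $d\ge n^{-20}$ are covered by $O(\log n)$ such intervals.

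On each of the four remaining intervals we replace $x$ by a constant. The kernel is $Cn^2$-Lipschitz in $x$ on each block, so the error is $O(n^{-18})$.

Let $\|f\|_{L^p(I)}\le1$, so that $\|f\|_{L^1(I)}\le n$. We have shown that $(R_J-R_J')f$ is within $O(n^{-17})$ of a fixed space of dimension $O(\log^2n)$. This space is made of the functions that are piecewise of the form $q_1(x)+e^{2\pi iJx}q_2(x)$, with polynomials of degree at most $C\log n$. Since $|(R_J-R_J')f|\le2n^2$, the usual volumetric covering bound applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vol}]
Take $J=1$ for polynomial balls and $J=n$ for coefficient bodies. Let $D\subset E_1$ be the image under $R_1$ of the $L^p(I)$ unit ball of $E_J$. Define $D'\subset E_1'$ in the same way. Both spaces have complex dimension $n$, and we measure volumes with the metric of $L^2(I)$. Put
\[
y_N=\log\big(\Gamma(1+2N/p)\,N^{N(1-2/p)}\,v_N\big).
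\]
By scaling, and by the formula for the volume of an $\ell_p$ sum of two bodies,
\begin{equation}\label{eq:DD}
\Gamma(1+2n/p)\,|D|\asymp e^{y_n},\qquad \Gamma(1+2n/p)\,|D'|\asymp e^{y_N+y_M}.
\end{equation}
For polynomial balls these are equalities. For coefficient bodies we have bounded the degree of the liftings, which costs at most a factor $16$ for each circle. Indeed, Fej\'er means contract $L^p$, and they multiply each of the relevant coefficients by a factor between $1-1/n$ and $1$.

Apply Lemma \ref{lem:cover} with the indices $1$ and $J$. The unit ball of $E_J$ is a union of $\exp(C\log^3n)$ convex sets $\Omega$ such that each $f\in\Omega_0:=\frac12(\Omega-\Omega)$ satisfies
\[
\|f-R_J'f\|_\infty\le n^{-10},\qquad\|R_1f-R_1'f\|_\infty\le n^{-10}.
\]
For one of these sets, $|R_1\Omega_0|\ge|R_1\Omega|\ge\exp(-C\log^3n)|D|$. For $f\in\Omega_0$ we have $R_1'f=R_1'R_J'f\in(1+n^{-9})D'$. Moreover $a=R_1f$ is within $n^{-9}$ of this point in $L^2(I)$.

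Write the polar decomposition $R_1'|_{E_1}=WS$, where $W:E_1\to E_1'$ is unitary and $0\le S\le I$. Then $\langle Wa,a\rangle=\langle a,Sa\rangle\ge\|R_1'a\|^2$, so that $\|Wa-a\|\le\sqrt2\,\mathrm{dist}(a,E_1')$ in $L^2(I)$. On $E_1'$ the uniform norm is at most the norm of $L^2(I)$, so $D'$ contains the Euclidean ball of radius $1/n$. It follows that $WR_1\Omega_0\subset(1+4n^{-8})D'$. Hence $|D|\le\exp(C\log^3n)|D'|$. The same argument applies with $D$ and $D'$ exchanged, and \eqref{eq:DD} yields
\[
|y_{N+M}-y_N-y_M|\le C\log^3(N+M).
\]

Consequently $\lim_j2^{-j}y_{2^jN}$ exists and differs from $y_N$ by $O(\log^3N)$. This limit is additive in $N$, hence linear. Stirling's formula ends the proof.
\end{proof}

\subsection{Convergence in distribution}

We equip the holomorphic functions on $\D$ with the topology of locally uniform convergence. Standard complex Gaussian variables are normalized by $\E|\xi|^2=1$.

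\begin{theorem}\label{thm:PB}
Let $K_N=\Sb_{N,p}$ with $1\le p\le\infty$, or $K_N=\Qb_{N,p}$ with $1<p\le\infty$. Let $f_N$ be uniform on $K_N$, and let $\sigma$ be the constant of Theorem \ref{thm:vol}. Then, as $N\to\infty$:
\begin{itemize}
\item[(i)] $Nv_{N+1}/v_N\to\pi\sigma^2$.
\item[(ii)] $\sqrt Nf_N$ converges in distribution to $\sigma\mathbf G$. For each fixed $d$, the law of $\sqrt N(\hat f_N(0),\dots,\hat f_N(d))$ converges in total variation to that of $\sigma(\xi_0,\dots,\xi_d)$.
\item[(iii)] For $K_N=\Sb_{N,p}$, the pair $\sqrt N\big(f_N(z),z^{N-1}f_N(1/z)\big)$ converges in distribution to two independent copies of $\sigma\mathbf G$.
\end{itemize}
\end{theorem}

The classical case $\Qb_{N,\infty}$ is recalled in Section \ref{sec:mom}. In the other cases, the theorem rests on the following formula, which expresses moments through ratios of volumes. For $w\in\D^n$ let $\mathbf C(w)$ be the matrix with entries $1/(1-w_i\bar w_j)$, and let $\per$ denote the permanent.

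\begin{proposition}\label{prop:mom}
Assume \eqref{H}. Fix $n\ge1$ and $a\ge1$, and put $\ell=\log^aN$. Uniformly over regular $N$, and over points such that $|w_i|\le1-1/\ell$ and $|w_i-w_j|\ge1/\ell$ for $i\ne j$,
\[
\E_N\prod_{i=1}^n|f(w_i)|^2=s_N^2\cdots s_{N+n-1}^2\,\big(\per\mathbf C(w)+O(1/\ell)\big).
\]
\end{proposition}

\begin{proof}
We use Proposition \ref{prop:add} with an exponent $b$ that is large in terms of $n$ and $a$. In the factors $\ell^C$ below, the exponent depends only on $n$. Put $z=w_n$, $w'=(w_1,\dots,w_{n-1})$ and
\[
\Psi(F)=\prod_{i<n}|F(w_i)|^2,\qquad B=\prod_{i<n}B_{w_i}.
\]

\emph{Step 1: the residue formula.} Let $h$ be holomorphic near the disc $|\zeta|\le r$, and bounded there by $\ell^C$. For almost every $F\in\Pol_{N+1}$,
\begin{equation}\label{eq:res}
h(z)=\sum_{F(\lambda)=0,\ |\lambda|<r}\frac{h(\lambda)F(z)}{(z-\lambda)F'(\lambda)}
+\frac{F(z)}{2\pi i}\oint_{|\zeta|=r}\frac{h(\zeta)\,d\zeta}{F(\zeta)(\zeta-z)}.
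\end{equation}
We multiply by $\Psi(F)$ and apply $\E_{N+1}$.

The contour integral contributes little, because $F$ is large near the circle. Indeed, H\"older's inequality, \eqref{eq:Y} and \eqref{eq:V} bound its contribution by
\[
\ell^C\,(\E_{N+1}|\Psi(F)F(z)|^3)^{1/3}\,(\E_{N+1}|F(r)|^{-3/2})^{2/3}=O(\ell^Ck^{-1/2}N^{1-n}).
\]

To treat the sum, fix the nonconstant coefficients of $F$ and make the change of variable $\lambda\mapsto\hat F(0)=-\sum_{j\ge1}\hat F(j)\lambda^j$. Its Jacobian is $|F'(\lambda)|^2$. The Lebesgue measure on $H_\lambda$ is $\kappa_\lambda$ times that of the nonconstant coefficients. So the sum is integrable, and its contribution is
\begin{equation}\label{eq:KR}
\frac1{v_{N+1}}\int_{|\lambda|<r}\frac{h(\lambda)}{\kappa_\lambda}
\int_{K_{N+1}\cap H_\lambda}\Psi(F)\,\frac{F(z)}{z-\lambda}\,\overline{F'(\lambda)}\,dF\,d^2\lambda .
\end{equation}

\emph{Step 2: removing the zero.} The inner integrand is a product of $2n$ linear forms on $H_\lambda$ or their conjugates. Under the uniform law on $T_\lambda K_N$, each of these forms has standard deviation $\tO(N^{-1/2})$, by (a) and \eqref{eq:V}. By (c) and the small ball estimate in \eqref{eq:Y}, the same is true under the uniform law on $K_{N+1}\cap H_\lambda$. Higher moments are controlled by \eqref{eq:Y}.

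By (c) and the Cauchy--Schwarz inequality, we may therefore replace the inner domain by $T_\lambda K_N$, with an error $v_N\tO(N^{-n-\delta/2})$. We then use (a), (b) and the identity $|B_\lambda(w_i)|=|B_{w_i}(\lambda)|$. The inner integral becomes
\[
v_N\left(|B(\lambda)|^2\,\E_N\Big[\Psi(f)\,\frac{f(z)}{1-\bar\lambda z}\,\frac{\overline{f(\lambda)}}{1-|\lambda|^2}\Big]+\tO(N^{-n-\delta/2})\right).
\]
Since $(1-|\lambda|^2)\kappa_\lambda=1+O(r^{2N})$, we obtain
\begin{equation}\label{eq:key}
\begin{split}
\pi s_N^2\,h(z)\,\E_{N+1}\Psi={}&\E_N\left[\Psi(f)f(z)\int_{|\lambda|<r}h(\lambda)\,\overline{\Big(\frac{f(\lambda)}{1-\lambda\bar z}\Big)}\,|B(\lambda)|^2d^2\lambda\right]\\
&+O(\ell^Ck^{-1/2}N^{-n}).
\end{split}
\end{equation}

\emph{Step 3: the choice of $h$.} Let $\mathcal K_r(\lambda,z)=r^2/(\pi(r^2-\lambda\bar z)^2)$ be the Bergman kernel of $r\D$, and put $\Delta_r(w)=\det[\mathcal K_r(w_i,w_j)]$. Empty determinants and permanents equal $1$. The identities of Cauchy and Borchardt (see \cite{PV}) read
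\begin{equation}\label{eq:CB}
\det\mathbf C(w)=\frac{|B(z)|^2}{1-|z|^2}\det\mathbf C(w'),\qquad
\pi^n\Delta_1(w)=\det\mathbf C(w)\,\per\mathbf C(w).
\end{equation}
The first gives $\det\mathbf C(w)\ge\ell^{-C}$. Also $\per\mathbf C(w)\ge1$, because the permanent of a positive semidefinite matrix is at least the product of its diagonal entries. Since $\Delta_r(w)=\Delta_1(w)+O(\ell^C/k)$, we have $\Delta_r(w)\ge\ell^{-C}$ for $b$ large. The same bounds hold for $w'$.

Let $\mathcal K_r^{w'}$ be the reproducing kernel of the functions in the Bergman space of $r\D$ that vanish at $w_1,\dots,w_{n-1}$. It is a Schur complement, that is, an $n\times n$ determinant of values of $\mathcal K_r$ divided by $\Delta_r(w')$. Take
\[
h(\lambda)=\frac{\mathcal K_r^{w'}(\lambda,z)}{B(\lambda)\overline{B(z)}},\qquad\text{so that}\qquad
h(z)=\frac{\Delta_r(w)}{\Delta_r(w')\,|B(z)|^2}.
\]
This function is holomorphic near the closed disc. It is bounded by $\ell^C$ on $|\lambda|=r$, and hence inside. By the reproducing property, the integral in \eqref{eq:key} equals $\overline{f(z)}/(1-|z|^2)$. With \eqref{eq:CB}, we arrive at
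\begin{equation}\label{eq:rec}
\E_N\big[\Psi(f)|f(z)|^2\big]=s_N^2\,\frac{\per\mathbf C(w)}{\per\mathbf C(w')}\,\E_{N+1}\Psi+O(\ell^Ck^{-1/2}N^{-n}).
\end{equation}
By Lemma \ref{lem:cons}, the integers $N+1,\dots,N+n$ are regular for a larger constant $C_0$. We iterate \eqref{eq:rec} and take $b$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PB} under \eqref{H}]
(i) Put $x_N=\log(Ns_N^2/\sigma^2)$. Theorem \ref{thm:vol} and Lemma \ref{lem:cons} give
\begin{equation}\label{eq:x}
\sum_{M\le N}x_M=O(\log^3N),\qquad|x_{N+1}-x_N|\le C_1.
\end{equation}
We claim that, for large $N$,
\begin{equation}\label{eq:slow}
|x_N|\le2C_1+1\quad\Longrightarrow\quad x_{N+1}\ge x_N-\log^{-5}N.
\end{equation}
Such an $N$ is regular for a fixed $C_0$. Take $L=\lceil\log^6N\rceil$ equally spaced points $w_i$ on the circle $1-|w|^2=L^{-2}$, and put $X_i=L^{-2}|f(w_i)|^2$. For $i\ne j$ we have $|1-w_i\bar w_j|\ge|w_i-w_j|\ge c/L$. Proposition \ref{prop:mom} with $a=13$ then gives
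\[
\E_NX_i=s_N^2(1+O(1/L)),\qquad \E_NX_iX_j=s_N^2s_{N+1}^2(1+O(1/L)),
\]
while $\E_NX_i^2\le Cs_N^4$ by \eqref{eq:Y}. The variance of $L^{-1}\sum_iX_i$ is nonnegative, so $s_N^2\le(1+C/L)s_{N+1}^2$. This proves \eqref{eq:slow}.

Let $0<\varepsilon<1$, and suppose that $x_N\ge\varepsilon$ for a large $N$. We show by induction that $x_{N+i}\ge\varepsilon-i\log^{-5}N$ for $i\le\log^4N$. If $x_{N+i}>C_1+1$, the next term exceeds $1$; otherwise \eqref{eq:slow} applies. These terms add up to at least $\frac\varepsilon2\log^4N$, which contradicts \eqref{eq:x}.

If $x_N\le-\varepsilon$, we show in the same way that $x_{N-i}\le-\varepsilon+2i\log^{-5}N$ for $i\le\log^4N$. If $x_{N-i}<-C_1-1$, the previous term is below $-1$; otherwise \eqref{eq:slow} applies at $N-i-1$. This again contradicts \eqref{eq:x}. Hence $x_N\to0$. In particular, all $N$ are regular for a suitable $C_0$.

(ii) By \eqref{eq:V} and \eqref{eq:Y}, each moment of $\sqrt Nf_N(z)$ is bounded, locally uniformly in $z$. The sequence $\sqrt Nf_N$ is therefore tight, and its moments converge along any convergent subsequence. By (i) and Proposition \ref{prop:mom}, a limit $g$ satisfies
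\[
\E\prod_{i=1}^n|g(w_i)|^2=\sigma^{2n}\per\mathbf C(w)
\]
for distinct points, and by continuity for all points. A function that is holomorphic in $z\in\D^n$ and antiholomorphic in $w\in\D^n$ is determined by its values for $z=w$. Thus
\[
\E\prod_{i=1}^ng(z_i)\overline{g(w_i)}=\sigma^{2n}\per\Big[\frac1{1-z_i\bar w_j}\Big].
\]
The moments with unequal numbers of factors $g$ and $\bar g$ vanish, since $e^{i\alpha}g$ has the law of $g$. By Wick's formula these are the moments of $\sigma\mathbf G$, and they determine its law. Finally, log-concave laws on $\C^{d+1}$ that converge weakly to a law with a density converge in total variation \cite[Proposition 2]{CS}.

(iii) By the reversal symmetry and (ii), the pair is tight, and each component of a limit $(g,g^*)$ has the law of $\sigma\mathbf G$. The symmetry $f(z)\mapsto e^{i\alpha}f(e^{-i\alpha/N}z)$ shows that $(e^{i\alpha}g,g^*)$ has the law of $(g,g^*)$.

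Let $\Theta$ be positive, bounded and Lipschitz on $\C^d$, and put
\[
\Theta_N(f)=\Theta\big(\sqrt N\hat f(N-1),\dots,\sqrt N\hat f(N-d)\big).
\]
For $f\in K_N$ and fixed $i$, \eqref{eq:mono}, \eqref{eq:g} and \eqref{eq:TA} give $\widehat{T_\lambda f}(N-i)=\hat f(N-1-i)+\tO(1/N)$. Hence $\Theta_{N+1}(T_\lambda f)=\Theta_N(f)+\tO(N^{-1/2})$. The proof of \eqref{eq:rec} thus remains valid when $\Psi$ is multiplied by $\Theta_N$ under $\E_N$ and by $\Theta_{N+1}$ under $\E_{N+1}$. Iterating and passing to the limit, we find
\[
\E\Big[\Theta(g^*)\prod_{i=1}^n|g(w_i)|^2\Big]=\sigma^{2n}\per\mathbf C(w)\ \E\,\Theta(g^*),
\]
where $\Theta$ is evaluated at the first $d$ coefficients of $g^*$. As in (ii), $g$ has the law of $\sigma\mathbf G$ under the probability weighted by $\Theta(g^*)$. Since $\Theta$ is arbitrary, $g$ and $g^*$ are independent.
\end{proof}

\subsection{Zeros}

Peres and Vir\'ag \cite[Theorems 1 and 2]{PV} proved that the zeros of $\mathbf G$ form the determinantal process with the Bergman kernel $\pi^{-1}(1-z\bar w)^{-2}$. They also proved that the number of zeros in $|z|<t$ is distributed as a sum of independent Bernoulli variables with parameters $t^{2j}$, $j\ge1$. With Hurwitz's theorem, Theorem \ref{thm:PB} gives the following statement, in which $\sigma$ no longer appears.

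\begin{corollary}\label{cor:zeros}
Under the assumptions of Theorem \ref{thm:PB}, the zeros of $f_N$ in $\D$ converge in distribution, for the vague topology, to the Bergman determinantal process. In particular, for $0<t<1$,
\[
\lim_{N\to\infty}\frac{|\{f\in K_N:\ f\text{ has no zero in }|z|\le t\}|}{|K_N|}=\prod_{j\ge1}(1-t^{2j}).
\]
For $K_N=\Sb_{N,p}$, the reciprocals of the zeros outside the closed disc converge jointly to an independent copy of this process.
\end{corollary}

\section{Back to the moment space}\label{sec:mom}

The material of this section is known; see \cite{Sim,GR,GNRW}. The relation
\[
\frac{1+zf(z)}{1-zf(z)}=1+2\sum_{j\ge1}t_jz^j,\qquad t_j=\int\zeta^j\,\mu(d\zeta),
\]
defines a bijection between the probability measures $\mu$ on $\T$ and the functions $f$ in the unit ball of $H^\infty$. Each $t_{j+1}$ is the sum of $\hat f(j)$ and a polynomial in the preceding coefficients. We thus have a triangular map from $M_N^\T$ onto $\Qb_{N,\infty}$ with Jacobian $1$.

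Up to complex conjugation, the canonical moments $c_1,c_2,\dots$ of $\mu$ are the Schur parameters of $f$. They are defined by $f^{(1)}=f$ and
\begin{equation}\label{eq:schur}
f^{(j)}=\frac{c_j+zf^{(j+1)}}{1+\bar c_jzf^{(j+1)}}.
\end{equation}
The coefficient $\hat f(j-1)$ is the sum of $c_j\prod_{i<j}(1-|c_i|^2)$ and a polynomial in the earlier parameters and their conjugates, with no term of degree less than $2$. The real Jacobian of $(c_1,\dots,c_N)\mapsto\Pi_Nf$ is therefore $\prod_j(1-|c_j|^2)^{2(N-j)}$. Under the uniform distribution, the $c_j$ are independent and rotation invariant, and
\[
|c_j|^2\stackrel d=\mathrm{Beta}\big(1,2(N-j)+1\big),\qquad v_N=\frac{\pi^N}{1\cdot3\cdots(2N-1)}.
\]
Hence $\sigma^2=1/2$, and the first coefficients of $\sqrt{2N}f_N$ converge to independent standard complex Gaussian variables.

For tightness, take the lifting with $c_j=0$ for $j>N$. By \eqref{eq:schur}, $|f^{(j)}|\le|c_j|+|zf^{(j+1)}|$, so that
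\[
|f_N(z)|\le\sum_{j=1}^N|c_j|\,|z|^{j-1}+\frac{|z|^N}{1-|z|},\qquad\text{with}\quad N\,\E|c_j|^2\le j .
\]
Convergence in total variation follows from \cite{CS} as before. This completes the proof of Theorem \ref{thm:PB} for $\Qb_{N,\infty}$.

The complex Euclidean ball and the complex moment space of \cite{BGLR} are thus the members $p=2$ and $p=\infty$ of the family $\Qb_{N,p}$. The factor $2$ that separates their canonical coordinates only changes the limiting variance from $1$ to $1/2$. By Theorem \ref{thm:PB}, their common Gaussian limit is shared by all the bodies in between.

\end{document}
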